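\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage[left=1in, right=1in, top=1.1in,bottom=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A dimension-free law of rare events]{A dimension-free law of rare events for semidefinite random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

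\begin{abstract}
We prove a uniform law of rare events for the spectrum of a sum of non-commuting random matrices. Suppose that the summands are independent and semidefinite, and that each of them is nonzero with probability at most $p$. Then the mean spectral distribution of their sum is within $Cp^{1/200}$, in Kolmogorov distance, of that of the accompanying compound Poisson matrix. The same holds after adding any deterministic Hermitian matrix. The constant $C$ is absolute: the dimension, the number of summands and the laws of their nonzero values are arbitrary. For summands of rank at most $r$ we also obtain the bound $C(rp)^{1/5}$. We do not claim that these exponents are optimal. Without semidefiniteness, no uniform bound tending to zero with $p$ is possible. In the same setting we prove a binomial approximation and a dimension-free inequality of Kolmogorov-Rogozin type. The proof alternates random restrictions with operator scaling.
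\end{abstract}

\maketitle

\section{Introduction}
In its strongest classical form, the law of rare events is a uniform statement. If independent real random variables are each nonzero with probability at most $p$, then the distribution function of their sum is close to that of a compound Poisson law, with an error that depends on $p$ alone. Neither the number of summands nor their sizes play any role.\\

\noindent We show that this uniformity survives the loss of commutativity, provided the summands have a sign. Let $S$ be a sum of $n$ independent $N\times N$ random matrices, each positive or negative semidefinite and nonzero with probability at most $p$. Let $T$ be obtained by replacing every summand with the sum of a Poisson number, of mean one, of independent copies of it. Our main result implies that, for every deterministic Hermitian matrix $A$,
\begin{align}\label{eq:intro}
\sup_{x\in\R}\frac1N\Big|\E\,\#\{i\ ;\ \lambda_i(A+S)\leq x\}-\E\,\#\{i\ ;\ \lambda_i(A+T)\leq x\}\Big|\leq Cp^{1/200},
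\end{align}
where the $\lambda_i$ are the eigenvalues and $C$ is an absolute constant. We make no moment, invariance or regularity assumptions. For indefinite summands, the left-hand side can be arbitrarily close to $1/2$, however small $p$ is.\\

\noindent The classical proofs use characteristic functions and a choice of scale that separates small jumps from large ones. Here the first tool is missing, since matrix exponentials do not factorize, and a single summand can be small in some directions and large in others. We use instead that the number of positive eigenvalues is invariant under congruence. The summands are revealed in rounds. In each round we rescale the subspace on which the sign of the sum is still undecided, in such a way that a fixed fraction of it becomes decided. Semidefiniteness ensures that this rescaling does little damage to the directions decided earlier.\\

\noindent \textit{Historical Overview}\\
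For summands that are nonzero with probabilities $p_1,\dots,p_n$, Le Cam \cite{LeCam60} bounded the total variation distance between the laws of $S$ and $T$ by $\sum_kp_k^2$. This bound is valid for matrices, but it is informative only when one expects no summand to occur twice in $T$. Estimates that are uniform in $n$ go back to Kolmogorov \cite{Kolmogorov}. For real summands, Le Cam \cite{LeCam65} obtained the order $p^{1/3}$ in Kolmogorov distance, and Zaitsev \cite{Zaitsev83} the optimal order $p$. These results have been extended to multivariate distribution functions \cite{Zaitsev89} and to convex polyhedra \cite{GZZ}, with constants depending on the dimension or on the number of faces. Eigenvalue counts are not covered by these extensions, and Remark \ref{rem:convex} shows that \eqref{eq:intro} cannot come from a dimension-free approximation on convex sets.\\

\noindent Our starting point is the work of Gaxiola and Jaramillo \cite{GJ}. They proved Wasserstein bounds for the Poisson approximation of Bernoulli convolutions, of order $\sum_kp_k^2$ in the tensor and Boolean cases and $\sum_kp_k^{3/2}$ in the free case. They also compared a convolution with the convolution power of the arithmetic average of its factors. In their settings, the spectral law of the sum is determined by those of the summands. We keep classical independence but leave the relative position of the summands arbitrary, so that no such rule exists. Our results complement their free and Boolean estimates and do not contain them. For general sums of independent matrices, the universality theory of \cite{BvH,Tropp} compares the spectrum with that of a Gaussian model, with errors depending on the sizes and variances of the summands. We know of no earlier version of \eqref{eq:intro} that is uniform in both $n$ and $N$, even without a rate.\\

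\noindent Several ideas in the proof come from elsewhere. The fact that a random restriction makes a linear threshold function nearly constant is closely related to the noise stability theorem of Peres \cite{Peres}, and a quantitative form appears in \cite{CSS}. Proposition \ref{prop:restriction} is a matrix counterpart of it. Arunachalam and Yao \cite{AY} used semidefinite coefficients to prove noise sensitivity and Littlewood-Offord bounds for the largest eigenvalue, under regularity assumptions and with polylogarithmic dependence on the dimension. Our rescaling is a variant of the operator scaling of Gurvits \cite{Gurvits}.\\

\noindent The main result is Theorem \ref{thm:main}, which obtains \eqref{eq:intro} from a coupling of $S$ and $T$. Theorem \ref{thm:rank} improves the exponent when the ranks are bounded, and Proposition \ref{prop:clifford} gives the counterexample for indefinite summands. Still for rare semidefinite summands, Corollary \ref{cor:binomial} is the binomial approximation and Theorem \ref{thm:KR} is a matrix version of the Kolmogorov-Rogozin inequality \cite{Rogozin}.\\

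\noindent Section \ref{sec:prelim} fixes the notation and collects some matrix inequalities. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. The two scaling lemmas needed there are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Random matrices as non-commutative random variables}
Let $\Hb_N$ be the space of $N\times N$ Hermitian matrices, with the semidefinite order. We write $\|\cdot\|$ for the Hilbert-Schmidt norm, $\|\cdot\|_{\op}$ for the operator norm, and $\tau:=N^{-1}\Tr$. For a random matrix $G$, possibly rectangular, we set
\[
\Var(G):=\E\|G-\E G\|^2.
\]
The letter $C$ denotes absolute constants, which may change from line to line.\\

\noindent The mean spectral distribution $\m_H$ of a random element $H$ of $\Hb_N$ is its distribution in the state $\E\tau$, that is,
\[
\int_{\R}f(x)\,\m_H(dx)=\E\,\tau[f(H)]
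\]
for bounded Borel $f$. Let $n_+(B)$ be the number of strictly positive eigenvalues of $B\in\Hb_N$. The Kolmogorov distance between two mean spectral distributions is
\begin{align}\label{eq:dK}
d_K(\m_H,\m_{H'})=\frac1N\sup_{x\in\R}\big|\E\,n_+(H-xI)-\E\,n_+(H'-xI)\big|.
\end{align}

\subsection{Inertia and semidefinite matrices}
We refer to \cite{Bhatia} for standard matrix analysis. By Sylvester's law of inertia, $n_+(WBW^*)=n_+(B)$ for every invertible $W$. Let $\Jc$ be the set of Hermitian matrices with no eigenvalue in $(-1,1)$, and let
\[
\rho(B):=\min_{J\in\Jc}\|B-J\|.
\]
Being a distance to a set, $\rho$ is $1$-Lipschitz.

\begin{lemma}\label{lem:inertia}
For $B\in\Hb_N$ and $J\in\Jc$,
\[
\rho(B)^2=\sum_{i=1}^N(1-|\lambda_i(B)|)_+^2
\qquad\text{and}\qquad
|n_+(B)-n_+(J)|\leq\|B-J\|^2.
\]
\end{lemma}

\begin{proof}
With the eigenvalues in decreasing order, the Hoffman-Wielandt inequality states that $\sum_i(\lambda_i(B)-\lambda_i(J))^2\leq\|B-J\|^2$. This gives the lower bound for $\rho(B)^2$, which is attained by moving each eigenvalue of $B$ in $(-1,1)$ to a nearest endpoint. Moreover, there are $|n_+(B)-n_+(J)|$ indices $i$ for which exactly one of $\lambda_i(B)$ and $\lambda_i(J)$ is positive, and each of them contributes at least $1$ to the sum.
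\end{proof}

\noindent We call $Y\in\Hb_N$ \emph{semidefinite} if $Y\geq0$ or $Y\leq0$.

\begin{lemma}\label{lem:positive}
The following statements hold.
\begin{enumerate}
\item If a semidefinite matrix is written in $2\times2$ block form, then
\[
\|Y_{12}\|^2\leq\|Y_{11}\|\,\|Y_{22}\|.
\]
\item For $B,Y\geq0$, the quantity
\[
\Tr[BYBY]=\|B^{1/2}YB^{1/2}\|^2=\|Y^{1/2}BY^{1/2}\|^2
\]
is nondecreasing and convex in each of $B$ and $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), write $Y=\pm R^*R$ with $R=(R_1\ R_2)$. Then
\[
\|Y_{12}\|^2=\Tr[R_1R_1^*R_2R_2^*]\leq\|R_1R_1^*\|\,\|R_2R_2^*\|=\|Y_{11}\|\,\|Y_{22}\|.
\]
Part (2) holds because $\|\cdot\|^2$ is convex, and nondecreasing on the positive cone.
\end{proof}

\noindent We will also use the Daleckii-Krein formula. If $\phi\in C^1(\R)$ and $B$ is diagonal with entries $\lambda_i$, then for Hermitian $Y$ and $Y'$,
\begin{align}\label{eq:DK}
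\frac{d}{ds}\Big|_{s=0}\Tr[Y'\phi(B+sY)]=\sum_{i,j}\frac{\phi(\lambda_i)-\phi(\lambda_j)}{\lambda_i-\lambda_j}\,Y_{ij}Y'_{ji},
\end{align}
where the quotient means $\phi'(\lambda_i)$ if $\lambda_i=\lambda_j$.

\subsection{The accompanying compound Poisson matrix}
Let $X_1,\dots,X_n$ be independent random elements of $\Hb_N$ with laws $\mu_1,\dots,\mu_n$, and set $S:=X_1+\dots+X_n$. The \emph{accompanying compound Poisson matrix} is a random matrix $T$ with law
\begin{align}\label{eq:accompanying}
\exp\Big(\sum_{k=1}^n(\mu_k-\delta_0)\Big),
\end{align}
the exponential being taken with respect to convolution of measures on $\Hb_N$.

\begin{definition}
Let $0<p\leq2/3$. We say that $X_1,\dots,X_n$ form a $p$-rare semidefinite family if they are independent, each $X_k$ is almost surely semidefinite, and $\Pb[X_k\neq0]\leq p$ for every $k$. The sign of $X_k$ may be random.
\end{definition}

\noindent For such a family, $\mu_k=(1-p)\delta_0+p\gamma_k$, where $\gamma_k$ is a probability measure on the semidefinite matrices, possibly with an atom at zero. The matrix $T$ can be realized as the sum of the points of a Poisson process with intensity $\nu:=p\sum_k\gamma_k$.\\

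\noindent We pass from $S$ to $T$ by successive halvings. For $j\geq0$, let $\pi_j$ be the convolution over $k=1,\dots,n$ of the measures
\begin{align}\label{eq:halving}
\big((1-2^{-j}p)\delta_0+2^{-j}p\,\gamma_k\big)^{*2^j}.
\end{align}
Thus $\pi_0$ is the law of $S$, and $\pi_j$ is the law of the sum of a $2^{-j}p$-rare semidefinite family with $2^jn$ members. Since the binomial law with parameters $(2^j,2^{-j}p)$ converges to the Poisson law of mean $p$, the measures $\pi_j$ converge in total variation to the law of $T$.

\section{Main results}\label{sec:main}
Throughout this section, $S$ is the sum of $X_1,\dots,X_n\in\Hb_N$ and $T$ is its accompanying compound Poisson matrix. The integers $n$ and $N$ are arbitrary. We treat the Poisson approximation first, then the binomial approximation, and finally the concentration function of the spectrum.

\subsection{Dimension-free law of rare events}

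\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ be a $p$-rare semidefinite family. There is a coupling of $S$ and $T$ such that, for every $A\in\Hb_N$,
\begin{align}\label{eq:coupling}
\E\big|n_+(A+S)-n_+(A+T)\big|\leq CNp^{1/200}.
\end{align}
In particular,
\begin{align}\label{eq:mainK}
\sup_{A\in\Hb_N}d_K(\m_{A+S},\m_{A+T})\leq Cp^{1/200}.
\end{align}
If moreover the $X_k$ are positive semidefinite and integrable, and $M:=\E S$, then the same coupling satisfies, for every $x>0$,
\begin{align}\label{eq:effective}
\E\big|n_+(S-xI)-n_+(T-xI)\big|\leq Cp^{1/200}\Tr\big[M(M+xI)^{-1}\big].
\end{align}
\end{theorem}

\noindent The basic example is $X_k=\xi_kB_k$, where the $B_k$ are arbitrary semidefinite matrices and the $\xi_k$ are independent Bernoulli variables with means $p_k\leq p$. The theorem allows us to replace each $\xi_k$ by a Poisson variable with the same mean, even when $\sum_kp_k^2$ is huge. The $B_k$ may be non-commuting projections, the terms of a sample covariance matrix or of a weighted graph Laplacian, or the nonnegative local terms of a quantum Hamiltonian. In \eqref{eq:effective}, the dimension is replaced by an effective dimension at level $x$. For summands of small rank, a different argument gives a better exponent.

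\begin{theorem}\label{thm:rank}
Let $X_1,\dots,X_n$ be a $p$-rare semidefinite family whose members almost surely have rank at most $r\geq1$. Then
\[
\sup_{A\in\Hb_N}d_K(\m_{A+S},\m_{A+T})\leq C(rp)^{1/5}.
\]
\end{theorem}

\noindent Every real number is semidefinite, so this hypothesis is invisible in the classical theory. For matrices it cannot be dropped.

\begin{proposition}\label{prop:clifford}
For every $p\in(0,1)$ and $\varepsilon>0$, there exist $n$, $N$ and independent random matrices $X_1,\dots,X_n\in\Hb_N$, with $\Pb[X_k\neq0]=p$ and $\|X_k\|_{\op}\leq1$, such that
\[
d_K(\m_S,\m_T)\geq\tfrac12-\varepsilon.
\]
\end{proposition}

\begin{remark}
We have not optimized the exponent $1/200$. It cannot be raised above $1$, as the scalar binomial law shows when $n\to\infty$. We do not know whether \eqref{eq:mainK} holds with the classical order $p$, nor whether Theorem \ref{thm:rank} has an analogue for indefinite summands of bounded rank.
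\end{remark}

\subsection{Binomial approximations and arithmetic averages}
Let $\overline\mu:=n^{-1}\sum_k\mu_k$. In \cite{GJ}, the error made by replacing every factor of a convolution with the average is bounded by the sum of the distances from the factors to that average. For rare semidefinite matrices, the factors need not be close to each other at all.

\begin{corollary}\label{cor:binomial}
Let $X_1,\dots,X_n$ be a $p$-rare semidefinite family, and let $S'$ have law $\overline\mu^{\,*n}$. Then
\[
\sup_{A\in\Hb_N}d_K(\m_{A+S},\m_{A+S'})\leq Cp^{1/200}.
\]
If the ranks are at most $r$, the left-hand side is also bounded by $C(rp)^{1/5}$.
\end{corollary}

\noindent Indeed, $n$ independent samples from $\overline\mu$ form a $p$-rare semidefinite family with the same accompanying law \eqref{eq:accompanying}. It suffices to apply the two theorems to both families and use the triangle inequality.

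\subsection{Concentration function of the spectrum}
The next result says that the spectrum cannot accumulate in a short interval if the summands fluctuate enough in most directions. Functions of matrices are defined by functional calculus.

\begin{theorem}\label{thm:KR}
Let $X_1,\dots,X_n$ be a $2/3$-rare semidefinite family, and let
\[
\Sigma:=\sum_{k=1}^n\E\min(X_k^2,1).
\]
Then, for every $A\in\Hb_N$ and $s>0$,
\[
\m_{A+S}([-1,1])\leq C\Big(\frac{\tau[\Sigma]}{s^2}\Big)^{1/200}+2\,\m_\Sigma([0,s)).
\]
In particular, if $\Sigma=\lambda I$ with $\lambda>0$, then no interval of length two has $\m_{A+S}$-measure larger than $C\lambda^{-1/200}$.
\end{theorem}

\section{Proofs}\label{sec:proofs}
We first prove the restriction estimate on which Theorems \ref{thm:main} and \ref{thm:KR} rest.

\subsection{Random restrictions}
A \emph{ternary sum} is a random matrix
\[
H=B+\sum_{k=1}^nU_k,
\]
where $B\in\Hb_N$ is deterministic, the $U_k$ are independent, and $U_k$ is picked uniformly from a list $(0,Y_k,Y_k')$ of deterministic semidefinite matrices. Repetitions in the list are allowed. We write
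\[
H=\overline H+\sum_{k=1}^nZ_k,\qquad\overline H:=\E H,\qquad Z_k:=U_k-\E U_k.
\]
Congruent images and diagonal blocks of ternary sums are ternary sums. For any linear map $\Lambda$ between spaces of matrices,
\[
\Var(\Lambda U_k)=\tfrac19\big(\|\Lambda Y_k\|^2+\|\Lambda Y_k'\|^2+\|\Lambda Y_k-\Lambda Y_k'\|^2\big),
\]
and therefore
\begin{align}\label{eq:varcompare}
3\Var(\Lambda H)\leq\sum_{k=1}^n\big(\|\Lambda Y_k\|^2+\|\Lambda Y_k'\|^2\big)\leq9\Var(\Lambda H).
\end{align}
We call $H$ \emph{generic} if $\overline H+\sum_{k\in F}Z_k$ is invertible for every set of indices $F$ and every outcome. For any ternary sum, $H-\eta I$ is generic for all but finitely many $\eta\in\R$.\\

\noindent Given $t\in(0,1]$, form a random set $L$ by including each index independently with probability $t$. Sample $U_k$ for $k\notin L$ and absorb these values into $B$. What remains is a ternary sum $H^t$ indexed by $L$, which we call the \emph{$t$-restriction} of $H$. Its mean is
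\[
\overline{H^t}=\overline H+\sum_{k\notin L}Z_k.
\]
Means and variances of $H^t$ always refer to the variables $U_k$ with $k\in L$. Restrictions of generic sums are generic, and a $t$-restriction followed by a $t'$-restriction is a $tt'$-restriction.\\

\noindent For an invertible matrix $W$, define
\[
\Theta_W(H):=\rho(W\overline HW^*)^2+10^8\Var(WHW^*),
\qquad
\Theta(H):=\inf_W\Theta_W(H).
\]
Letting $W\to0$ shows that $\Theta(H)\leq N$. If $J$ is a point of $\Jc$ nearest to $W\overline HW^*$, then
\begin{align}\label{eq:nearJ}
\E\|WHW^*-J\|^2=\rho(W\overline HW^*)^2+\Var(WHW^*)\leq\Theta_W(H).
\end{align}
In view of Lemma \ref{lem:inertia}, we may think of $\Theta(H)$ as bounding the number of eigenvalues whose sign is undecided.

\begin{proposition}\label{prop:restriction}
For every generic ternary sum $H$ and every $t\in(0,1]$,
\[
\E\,\Theta(H^t)\leq2t^{1/198}\,\Theta(H).
\]
\end{proposition}

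\noindent The proof has two steps.\\

\noindent\textit{Step I}\\
Fix an invertible $W_0$ and put $\theta:=\Theta_{W_0}(H)$. We claim that there is a deterministic invertible $W$ such that $G:=WHW^*$ satisfies
\begin{align}\label{eq:key}
\E\,\rho(G)^2\leq0.85\,\theta
\qquad\text{and}\qquad
\Var(G)\leq\theta/4.
\end{align}
Replacing $H$ by $W_0HW_0^*$, we may assume that $W_0=I$. Then $\theta=D+10^8v$, with $D:=\rho(\overline H)^2$ and $v:=\Var(H)$. After a unitary change of basis,
\[
\overline H=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix},
\]
where the eigenvalues of $A_1$ lie in $(-1/50,1/50)$ and those of $A_2$ lie outside this interval. One of the blocks may be absent, in which case the corresponding terms below are omitted. By Lemma \ref{lem:inertia}, the size $d$ of $A_1$ satisfies $d\leq(50/49)^2D$.\\

\noindent The block $H_{11}$ is a ternary sum whose mean $A_1$ is invertible, because $H$ is generic. Let $W_1$ be the matrix that Lemma \ref{lem:spread} provides for $H_{11}$, and take
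\[
W:=\begin{pmatrix}W_1&0\\0&\sqrt{50}\,I\end{pmatrix}.
\]
Write $v_{ab}:=\Var(G_{ab})$. By Lemma \ref{lem:spread} and the bound on $d$,
\[
\E\,\rho(G_{11})^2\leq0.801\,d\leq0.84\,D,\qquad v_{11}\leq d/5\leq0.21\,D,
\]
while $v_{22}\leq2500\,v$.\\

\noindent We have no control on the size of $W_1$, and this is where semidefiniteness enters. Apply Lemma \ref{lem:positive}(1) to the matrices $WY_kW^*$ and $WY_k'W^*$, sum over $k$, and use the Cauchy-Schwarz inequality and \eqref{eq:varcompare}. This gives
\[
v_{12}\leq3\sqrt{v_{11}v_{22}}.
\]
Since $2\sqrt{Dv}\leq10^{-4}\theta$ and $v\leq10^{-8}\theta$, it follows that
\[
2v_{12}+v_{22}\leq138\sqrt{Dv}+2500\,v\leq0.01\,\theta.
\]
Hence $\Var(G)=v_{11}+2v_{12}+v_{22}\leq\theta/4$. Next, compare $G$ with the block diagonal element of $\Jc$ whose first block attains $\rho(G_{11})$ and whose second block is $50A_2$. As $\E G_{12}=0$ and $\E G_{22}=50A_2$, we obtain
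\[
\E\,\rho(G)^2\leq\E\,\rho(G_{11})^2+2v_{12}+v_{22}\leq0.85\,\theta.
\]
This proves \eqref{eq:key}.\\

\noindent\textit{Step II}\\
Let $\varepsilon:=10^{-9}$, and consider the $\varepsilon$-restriction together with the matrix $W$ of Step I. Since $\rho$ is $1$-Lipschitz,
\[
\rho\big(W\overline{H^\varepsilon}W^*\big)\leq\rho(G)+\Big\|\sum_{k\in L}WZ_kW^*\Big\|.
\]
The last term has second moment $\varepsilon\Var(G)$, which also equals $\E\Var(WH^\varepsilon W^*)$. By Minkowski's inequality and \eqref{eq:key},
\[
\E\,\Theta(H^\varepsilon)\leq\E\,\Theta_W(H^\varepsilon)\leq\Big(\big(\sqrt{0.85}+\sqrt{\varepsilon/4}\,\big)^2+\frac{10^8\varepsilon}{4}\Big)\theta\leq0.9\,\theta.
\]
Taking the infimum over $W_0$ yields
\begin{align}\label{eq:contraction}
\E\,\Theta(H^\varepsilon)\leq0.9\,\Theta(H).
\end{align}
For arbitrary $t$ and $W$, let $J\in\Jc$ be nearest to $W\overline HW^*$. Then
\[
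\E\,\rho\big(W\overline{H^t}W^*\big)^2\leq\E\big\|W\overline{H^t}W^*-J\big\|^2=\rho(W\overline HW^*)^2+(1-t)\Var(WHW^*),
\]
and $\E\Var(WH^tW^*)=t\Var(WHW^*)$. Therefore
\begin{align}\label{eq:monotone}
\E\,\Theta(H^t)\leq\Theta(H).
\end{align}
Choose $j\geq0$ with $\varepsilon^{j+1}<t\leq\varepsilon^j$. Apply \eqref{eq:contraction} conditionally $j$ times, and \eqref{eq:monotone} once with parameter $t\varepsilon^{-j}$. We get $\E\,\Theta(H^t)\leq0.9^j\,\Theta(H)$. Finally, $0.9\leq10^{-1/22}=\varepsilon^{1/198}$, so that $0.9^j\leq\frac{10}{9}t^{1/198}$. The proposition follows.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}
We couple $\pi_0$ with $\pi_1$, estimate the cost of this coupling, and then iterate.\\

\noindent\textit{Step I}\\
The following choices are made independently for $k=1,\dots,n$. With probability $3p/2$, let $Y_k$ and $Y_k'$ be two independent samples from $\gamma_k$; otherwise let $Y_k=Y_k'=0$. Pick $U_k$ uniformly from $(0,Y_k,Y_k')$. Then $U_k$ has law $\mu_k$, so we may take $S=\sum_kU_k$.\\

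\noindent Independently of these choices, let $L$ be the random set of the previous subsection with $t:=p/2$, and let $\beta_1,\dots,\beta_n$ be independent Bernoulli variables of mean $1/3$. Define
\[
\widetilde U_k:=\begin{cases}U_k,&k\notin L,\\ \beta_k(Y_k+Y_k'),&k\in L,\end{cases}
\qquad\qquad
\widetilde S:=\sum_{k=1}^n\widetilde U_k.
\]
The matrix $\widetilde U_k$ is one sample from $\gamma_k$ with probability $p(1-p/2)$, a sum of two independent samples with probability $p^2/4$, and zero otherwise. This is the law \eqref{eq:halving} for $j=1$. Hence $\widetilde S$ has law $\pi_1$. By construction,
\begin{align}\label{eq:disagree}
\Pb[S\neq\widetilde S]\leq np^2.
\end{align}

\medskip
\noindent\textit{Step II}\\
Fix $A\in\Hb_N$ and condition on $\mathbf Y:=(Y_k,Y_k')_{k\leq n}$. Only finitely many outcomes remain. We can thus choose $\eta>0$ so small that the ternary sum $H:=A+S-\eta I$ is generic, and that subtracting $\eta I$ changes neither $n_+(A+S)$ nor $n_+(A+\widetilde S)$ for any outcome. Put $\widetilde H:=A+\widetilde S-\eta I$.\\

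\noindent Condition further on $L$ and $(U_k)_{k\notin L}$, and denote the remaining expectation and variance by $\E'$ and $\Var'$. The matrices $H$ and $\widetilde H$ then have the same mean $\overline{H^t}$. For every invertible $W$, inequality \eqref{eq:varcompare} gives
\[
\Var'(W\widetilde HW^*)=\frac29\sum_{k\in L}\|W(Y_k+Y_k')W^*\|^2\leq4\Var(WH^tW^*).
\]
Let $J\in\Jc$ be nearest to $W\overline{H^t}W^*$. By the law of inertia and Lemma \ref{lem:inertia},
\[
\E'|n_+(H)-n_+(\widetilde H)|\leq\E'\|WHW^*-J\|^2+\E'\|W\widetilde HW^*-J\|^2\leq2\,\Theta_W(H^t).
\]
We take the infimum over $W$ and apply Proposition \ref{prop:restriction}, which gives
\begin{align}\label{eq:conditional}
\E\big[\,|n_+(A+S)-n_+(A+\widetilde S)|\ \big|\ \mathbf Y\,\big]\leq4p^{1/198}\,\Theta(H).
\end{align}
Since $\Theta(H)\leq N$, we conclude that
\begin{align}\label{eq:onestep}
\E|n_+(A+S)-n_+(A+\widetilde S)|\leq4Np^{1/198}.
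\end{align}

\noindent Suppose now that the $X_k$ are positive semidefinite and integrable, and that $A=-xI$ with $x>0$. Let
\[
R:=\sum_{k=1}^n(Y_k+Y_k'),\qquad W:=\big(R+(x+\eta)I\big)^{-1/2},\qquad h(y):=\frac{y}{y+x}.
\]
As $0\leq S\leq R$, the matrix $WHW+I=W(S+R)W$ lies between $0$ and $2h(R)$. Since $-I\in\Jc$, it follows that
\[
\Theta(H)\leq10^8\,\E\big[\|WHW+I\|^2\ \big|\ \mathbf Y\big]\leq4\cdot10^8\Tr h(R).
\]
The function $\Tr h$ is concave on the positive cone and $\E R=3M$. Thus $\E\Tr h(R)\leq\Tr h(3M)\leq3\Tr h(M)$, and \eqref{eq:conditional} yields
\begin{align}\label{eq:onestepeff}
\E|n_+(S-xI)-n_+(\widetilde S-xI)|\leq Cp^{1/198}\Tr h(M).
\end{align}

\medskip
\noindent\textit{Step III}\\
Applied to the $2^{-j}p$-rare family in \eqref{eq:halving}, Step I gives a coupling of $\pi_j$ and $\pi_{j+1}$ that does not depend on $A$. Let $(S_j)_{j\geq0}$ be a Markov chain whose consecutive pairs have these joint laws, with $S_0=S$. By \eqref{eq:disagree},
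\[
\Pb[S_j\neq S_{j+1}]\leq2^{-j}np^2,
\]
so the chain is almost surely eventually constant. Its limit has law \eqref{eq:accompanying}, and we take it as $T$. Summing \eqref{eq:onestep} along the chain, we obtain
\[
\E|n_+(A+S)-n_+(A+T)|\leq4N\sum_{j\geq0}(2^{-j}p)^{1/198}\leq CNp^{1/200}.
\]
This is \eqref{eq:coupling}, and \eqref{eq:mainK} follows from \eqref{eq:dK}. In the positive integrable case all the $\pi_j$ have mean $M$, so summing \eqref{eq:onestepeff} gives \eqref{eq:effective}.

\subsection{Proof of Theorem \ref{thm:rank}}
We may assume that $\theta:=(rp)^{1/5}<1$. In this proof a single deterministic rescaling is enough.\\

\noindent\textit{Step I}\\
The Kolmogorov distance is lower semicontinuous under weak convergence. By approximating each $\gamma_k$ weakly, we may therefore assume that it has finite support, consisting of semidefinite matrices of rank at most $r$. Then $T$ has moments of all orders, and Fubini's theorem shows that $\log|\det(A+T-xI)|$ is integrable for almost every $x$. By right-continuity, only such $x$ need be considered in \eqref{eq:dK}. Absorbing $x$ into $A$, it remains to prove that
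\begin{align}\label{eq:rankgoal}
|\E\,n_+(A+S)-\E\,n_+(A+T)|\leq CN\theta
\end{align}
when $H:=A+T$ has integrable $\log|\det H|$.\\

\noindent The function $f(y):=\log(1+y)/(1-\theta)$ satisfies $f(y)\geq\log y$. Hence the functional in Lemma \ref{lem:scaling} is bounded below by $2\,\E\log|\det H|$. We use that lemma with $\eta=\theta$, and apply the resulting congruence to $A$ and to all the summands. This affects neither the hypotheses nor \eqref{eq:rankgoal}. Since $(1-\theta)yf'(y)=1-(1+y)^{-1}$, we may now assume that
\begin{align}\label{eq:balanced}
\theta I\leq\E P\leq2\theta I,\qquad\text{where }P:=(I+H^2)^{-1}.
\end{align}

\medskip
\noindent\textit{Step II}\\
Define
\[
c(Y):=\frac{Y}{\max(1,\|Y\|_{\op})},\qquad K:=\int\|c(Y)\|^2\,\nu(dY).
\]
We bound $K$ by means of a monotone test function, as in the concentration inequality approach to Stein's method \cite{CGS}. Let $V$ be the sum of $c(Y)$ over the points of the Poisson process defining $T$, minus its mean. Then $\E\|V\|^2=K$. For $\phi:=\arctan$, the Mecke formula \cite[Theorem 4.1]{LP} and the Cauchy-Schwarz inequality give
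\begin{align}\label{eq:mecke}
\int\E\Tr\big[c(Y)\big(\phi(H+Y)-\phi(H)\big)\big]\,\nu(dY)=\E\Tr[V\phi(H)]\leq\frac\pi2\sqrt{NK}.
\end{align}
Fix a semidefinite $Y$, and write $c=c(Y)$ and $P_s:=(I+(H+sc)^2)^{-1}$. By the mean value theorem, the divided difference of $\phi$ at $x$ and $y$ is at least $(1+x^2)^{-1}(1+y^2)^{-1}$. Formula \eqref{eq:DK} therefore implies that
\[
\frac{d}{ds}\Tr[c\,\phi(H+sc)]\geq\Tr[cP_scP_s]\geq0.
\]
For $s\in[0,1]$ we have $(H+sc)^2\leq2H^2+2I$, and so $P_s\geq P/3$. We integrate over $0\leq s\leq\max(1,\|Y\|_{\op})$ and keep only the range $s\leq1$. Since $c$ is semidefinite, Lemma \ref{lem:positive}(2), Jensen's inequality and \eqref{eq:balanced} give
\[
\E\Tr\big[c\big(\phi(H+Y)-\phi(H)\big)\big]\geq\frac19\,\E\Tr[cPcP]\geq\frac{\theta^2}{9}\|c\|^2.
\]
Inserting this in \eqref{eq:mecke}, we find that
\begin{align}\label{eq:Kbound}
K\leq CN\theta^{-4}.
\end{align}

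\medskip
\noindent\textit{Step III}\\
Fix a smooth nondecreasing function $F_+$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[0,\infty)$, and let $F_-(x):=F_+(x-1)$. For either sign, put $g:=\Tr F_\pm$. We claim that for all $B\in\Hb_N$ and all Hermitian $Y,Y'$ of rank at most $r$,
\begin{align}\label{eq:second}
|g(B+Y+Y')-g(B+Y)-g(B+Y')+g(B)|\leq Cr\big(\|c(Y)\|^2+\|c(Y')\|^2\big).
\end{align}
If $Y$ and $Y'$ have operator norm at most $1$, then \eqref{eq:DK} with $\phi=F_\pm'$ bounds the left-hand side by $\|F_\pm''\|_\infty\|Y\|\,\|Y'\|$. Otherwise, say $\|Y\|_{\op}>1$, so that $\|c(Y)\|\geq1$. By interlacing, adding $Y$ changes $g$ by at most $r$, and the left-hand side is at most $2r$. This proves \eqref{eq:second}.\\

\noindent The passage from $\pi_j$ to $\pi_{j+1}$ replaces $2^j$ convolution factors for each $k$. With $q=2^{-j}p$, each replacement is governed by the identity
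\[
\Big(\big(1-\tfrac q2\big)\delta_0+\tfrac q2\gamma_k\Big)^{*2}-\big((1-q)\delta_0+q\gamma_k\big)=\frac{q^2}{4}(\gamma_k-\delta_0)^{*2}.
\]
We make the replacements one at a time and sum over $j$. By \eqref{eq:second} and \eqref{eq:Kbound},
\[
|\E\,g(A+S)-\E\,g(A+T)|\leq Cr\sum_{j\geq0}2^{-j}p^2\sum_{k=1}^n\int\|c(Y)\|^2\,\gamma_k(dY)\leq CrpK\leq CN\theta.
\]
Finally, $\Tr F_-\leq n_+\leq\Tr F_+$ and $F_+(x)-F_-(x)\leq2/(1+x^2)$. By \eqref{eq:balanced}, the latter gives $\E\Tr[(F_+-F_-)(A+T)]\leq4N\theta$. Estimate \eqref{eq:rankgoal} follows.

\subsection{Proof of Theorem \ref{thm:KR}}
We may assume that $u:=\tau[\Sigma]/s^2$ lies in $(0,1]$, since the bound is otherwise trivial. Let $t:=u^{99/100}$. Realize $S=\sum_kU_k$ as in Section \ref{sec:proofmain}, with $p=2/3$, and let $L$ be an independent random set with parameter $t$. Write $\widehat Y:=\min(|Y|,1)$, and define
\[
\Sigma_L:=\sum_{k\in L}\big(\widehat{Y_k}{}^2+\widehat{Y_k'}{}^2\big),
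\qquad
R:=(\Tr\Sigma_L)^{1/2}+\|\Sigma_L-3t\Sigma\|.
\]
The matrix $\Sigma_L$ has mean $3t\Sigma$, and it is a sum of $n$ independent terms lying between $0$ and $2I$. Hence $\Var(\Sigma_L)\leq6t\Tr\Sigma$, and
\begin{align}\label{eq:ER}
\E R\leq5\sqrt{t\Tr\Sigma}.
\end{align}

\noindent Condition on $\mathbf Y$, and choose $\eta\in(0,1)$ such that $H:=A+S-\eta I$ is generic. The number $\mathcal N$ of eigenvalues of $A+S$ in $[-1,1]$ satisfies
\[
\mathcal N\leq n_+(H+2I)-n_+(H-2I).
\]
Condition further on $L$ and $(U_k)_{k\notin L}$. Take any invertible $W$ with $\Theta_W(H^t)\leq2N$, and let $J\in\Jc$ be nearest to $W\overline{H^t}W^*$. Let $Q$ be the spectral projection of $W^*W$ for the interval $(1/4,\infty)$, and let $m$ be its rank.\\

\noindent The matrix $2WW^*$ is the sum of a matrix of rank $m$ and a matrix $F$ with $0\leq F\leq I/2$. By Weyl's inequality, $2(J\pm F)$ belongs to $\Jc$ and has $n_+(J)$ positive eigenvalues. Lemma \ref{lem:inertia} then gives
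\[
|n_+(WHW^*\pm F)-n_+(J)|\leq4\|WHW^*-J\|^2.
\]
A perturbation of rank $m$ changes $n_+$ by at most $m$. Using \eqref{eq:nearJ}, and denoting the remaining expectation by $\E'$, we get
\begin{align}\label{eq:count}
\E'\mathcal N\leq2m+8\,\Theta_W(H^t).
\end{align}

\noindent It remains to bound $m$. For semidefinite $Y$ we have $\widehat Y\leq|Y|=\pm Y$, and also $Q\leq4W^*W$. By Lemma \ref{lem:positive}(2),
\[
\Tr[Q\widehat Y^2]\leq\|\widehat Y^{1/2}Q\widehat Y^{1/2}\|\,\|\widehat Y\|\leq4\|WYW^*\|\,\|\widehat Y\|.
\]
We sum over $L$, and use \eqref{eq:varcompare} and $\Var(WH^tW^*)\leq2\cdot10^{-8}N$, to obtain
\[
\Tr[Q\Sigma_L]\leq12\big(\Var(WH^tW^*)\Tr\Sigma_L\big)^{1/2}\leq(N\Tr\Sigma_L)^{1/2}.
\]
Since $\|Q\|\leq\sqrt N$, this implies $3t\Tr[Q\Sigma]\leq\sqrt NR$. On the other hand, $\Tr[Q\Sigma]\geq s(m-m_0)$, where $m_0$ is the number of eigenvalues of $\Sigma$ smaller than $s$. We insert the resulting bound for $m$ in \eqref{eq:count} and take the infimum over $W$:
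\[
\E'\mathcal N\leq2m_0+\frac{2\sqrt NR}{3ts}+8\,\Theta(H^t).
\]
Average first over the restriction, using Proposition \ref{prop:restriction} and $\Theta(H)\leq N$, and then over $\mathbf Y$, using \eqref{eq:ER}. The result is
\[
\m_{A+S}([-1,1])\leq2\,\m_\Sigma([0,s))+4\sqrt{u/t}+16\,t^{1/198}.
\]
Both $\sqrt{u/t}$ and $t^{1/198}$ equal $u^{1/200}$, which completes the proof.

\subsection{Proof of Proposition \ref{prop:clifford}}
For $n\geq2$, let $\Gamma_1,\dots,\Gamma_n$ be pairwise anticommuting Hermitian matrices with $\Gamma_k^2=I$. Such matrices exist in dimension $2^n$, and they have trace zero. For $a\in\R^n$, the eigenvalues of $\sum_ka_k\Gamma_k$ are $\pm(\sum_ka_k^2)^{1/2}$, with equal multiplicities.\\

\noindent Take $X_k:=\xi_k\Gamma_k$, with independent Bernoulli variables $\xi_k$ of mean $p$. Then $T=\sum_k\zeta_k\Gamma_k$, with independent Poisson variables $\zeta_k$ of mean $p$. By the law of large numbers,
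\[
\frac1n\sum_{k=1}^n\xi_k^2\to p\qquad\text{and}\qquad\frac1n\sum_{k=1}^n\zeta_k^2\to p+p^2
\]
in probability. For $x_n:=(n(p+p^2/2))^{1/2}$, we thus have $\m_S((x_n,\infty))\to0$ and $\m_T((x_n,\infty))\to1/2$. It suffices to take $n$ large.

\begin{remark}\label{rem:convex}
The matrices $X_k=\xi_k(I+\Gamma_k)$ are positive semidefinite, so Theorem \ref{thm:main} applies to them. Nevertheless, the convex set $\{B\ ;\ \lambda_{\max}(B)-\lambda_{\min}(B)\leq2x_n\}$ has probability tending to one for $S$ and to zero for $T$. Thus the theorem cannot be strengthened to an approximation on all convex sets, nor to a total variation bound for the joint law of the eigenvalues.
\end{remark}

\appendix

\section{Technical lemmas}
The first lemma is a form of operator scaling. For $f(y)=y$, the functional is a symmetric version of the logarithmic capacity of \cite{Gurvits}.

\begin{lemma}\label{lem:scaling}
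Let $H$ be a random element of $\Hb_d$ with $\E\|H\|^2<\infty$, and let $f:[0,\infty)\to[0,\infty)$ have a bounded continuous derivative. Suppose that
\[
\Psi(W):=\E\Tr f\big((WHW^*)^2\big)-4\log|\det W|
\]
is bounded below on the invertible matrices. Then, for every $\eta>0$, there is an invertible $W$ such that $G:=WHW^*$ satisfies
\[
(1-\eta)I\leq\E[G^2f'(G^2)]\leq I.
\]
\end{lemma}

\begin{proof}
For $\kappa>0$, let $\Psi_\kappa(W):=\Psi(W)+\kappa\|WW^*\|^2$. In terms of the singular values $\sigma_i$ of $W$, we have $\Psi_\kappa(W)\geq\sum_i(\kappa\sigma_i^4-4\log\sigma_i)$. Hence $\Psi_\kappa$ attains its minimum at an invertible matrix $W_\kappa$. As $\kappa\downarrow0$,
\[
\kappa\|W_\kappa W_\kappa^*\|^2\leq\min\Psi_\kappa-\inf\Psi\longrightarrow0.
\]
Take $W=W_\kappa$, with $\kappa$ so small that $\kappa(WW^*)^2\leq\eta I$. For $B\in\Hb_d$, the derivative of $\Psi_\kappa((I+sB)W)$ at $s=0$ equals
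\[
4\Tr\Big[B\Big(\E[G^2f'(G^2)]+\kappa(WW^*)^2-I\Big)\Big].
\]
It vanishes for every $B$, so $\E[G^2f'(G^2)]=I-\kappa(WW^*)^2$.
\end{proof}

\noindent The second lemma combines this scaling with a fourth moment estimate of the kind used for the non-commutative Khintchine inequality in \cite{HM}.

\begin{lemma}\label{lem:spread}
Let $H$ be a ternary sum in $\Hb_d$ whose mean is invertible. There is a deterministic invertible $W$ such that
\[
\E\|WHW^*\|^2\leq d/5\qquad\text{and}\qquad\E\,\rho(WHW^*)^2\leq0.801\,d.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality and $y\geq\log y$,
\[
\E\|WHW^*\|^2\geq\|W\overline HW^*\|^2\geq4\log|\det W|+2\log|\det\overline H|.
\]
Lemma \ref{lem:scaling} therefore applies with $f(y)=y$. For any $\eta\in(0,1)$, it gives a ternary sum $G$ congruent to $H$ with $(1-\eta)I\leq\E G^2\leq I$. Write $G=M+\sum_kZ_k$ with $M=\E G$, and set $V_k:=\E Z_k^2$ and $V:=\sum_kV_k$. Then $\E G^2=M^2+V$.\\

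\noindent The three equally likely values $z_1,z_2,z_3$ of $Z_k$ add up to zero. Thus $z_1^2\leq2z_2^2+2z_3^2$, which can be rewritten as $z_1^2\leq2V_k$. By symmetry $Z_k^2\leq2V_k$, and so $\E\Tr Z_k^4\leq2\Tr V_k^2$. Expanding the fourth power,
\begin{align*}
\E\Tr G^4={}&\Tr M^4+\sum_k\E\Tr\big[4M^2Z_k^2+2(MZ_k)^2+4MZ_k^3+Z_k^4\big]\\
&+\sum_{j\neq k}\E\Tr\big[2Z_j^2Z_k^2+(Z_jZ_k)^2\big].
\end{align*}
For Hermitian $B$ and $Z$, the Cauchy-Schwarz inequality gives
\[
\Tr[(BZ)^2]\leq\Tr[B^2Z^2]\qquad\text{and}\qquad4\Tr[BZ^3]\leq4\Tr[B^2Z^2]+\Tr Z^4.
\]
Consequently,
\[
\E\Tr G^4\leq\Tr M^4+10\Tr[M^2V]+4\Tr V^2\leq5\Tr\big[(M^2+V)^2\big]\leq5d.
\]
By H\"older's inequality,
\[
\E\Tr|G|\geq\frac{(\E\Tr G^2)^{3/2}}{(\E\Tr G^4)^{1/2}}\geq\frac{(1-\eta)^{3/2}d}{\sqrt5}.
\]
The matrix $G/\sqrt5$ is congruent to $H$ and satisfies $\E\|G/\sqrt5\|^2\leq d/5$. By Lemma \ref{lem:inertia},
\[
\E\,\rho(G/\sqrt5)^2\leq\E\Tr\big[(I-|G|/\sqrt5)^2\big]\leq\Big(\frac65-\frac25(1-\eta)^{3/2}\Big)d.
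\]
For small $\eta$, the right-hand side is at most $0.801\,d$.
\end{proof}

\end{document}
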